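\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\prP}{\mathcal{P}}
\newcommand{\prQ}{\mathcal{Q}}
\newcommand{\prR}{\mathcal{R}}
\newcommand{\nt}{{\sim}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vc}{\mathsf{c}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\eqS}{\equiv_{\mathsf{S}}}
\newcommand{\eqSR}{\equiv_{\mathsf{SR}}}
\newcommand{\eqSMR}{\equiv_{\mathsf{SMR}}}
\newcommand{\seeapp}{\begin{proof}See Appendix~\ref{app}.\qed\end{proof}}
\newcommand{\proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }

\begin{document}

\title{The Structural Equivalences Between SMR-Equivalence and Strong Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
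Strong equivalence forgets how the atoms of a logic program depend on one
another. To retain this information, Slota and Leite compared programs through
the SE-models of their individual rules, which led to SMR-equivalence.

We determine all equivalences between SMR-equivalence and strong equivalence
that are closed under adding rules and under substituting nested expressions
for atoms. Programs are finite and propositional, with disjunction and default
negation allowed in heads. The equivalences form a countably infinite family
with five explicit parameters, and each has a model theory based on intervals
of SE-interpretations. SMR-equivalence is decidable in polynomial time, while
every other member is coNP-complete. Exactly 23 members are also closed under
adding a common atom to all rule bodies. In contrast, if RE-models take the
place of SE-models, the same two closure laws admit continuum many
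equivalences.
\end{abstract}

\section{Motivation}

This paper classifies the notions of program equivalence that lie between the
\emph{strong minimal rule equivalence}, or SMR-equivalence, of Slota and Leite
\cite{SL11} and \emph{strong equivalence} \cite{LPV01}, and that obey two laws
expected of any logic. Equivalent programs must stay equivalent when the same
rules are added to both, and when atoms are uniformly replaced by nested
expressions. We call such equivalences \emph{structural}. Throughout, programs
are finite and propositional, and heads may contain disjunction and default
negation.

The interest in this range comes from the dynamics of logic programs. Strong
equivalence identifies $\{p.,\ q.\}$ with $\{p.,\ q\leftarrow p.\}$, although
$q$ depends on $p$ only in the second program. As a result, an update operator
that is invariant under strong equivalence cannot respect both support and the
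usual treatment of facts \cite{SL14}. The remedy proposed in \cite{SL11} is to
describe a program by the sets of SE-models of its single rules. This gave two
equivalences, SR and SMR, and their counterparts for RE-models followed in
\cite{SL12,SL17}.

These notions were proposed one by one and then compared in strength. That
leaves open what the alternatives are, how much can be forgotten before the
above dependency disappears, and what forgetting costs computationally. The
usual ways of varying strong equivalence do not answer these questions.
Restricting the rules that may be added leads to weaker notions \cite{Wol08},
and all intermediate logics from the logic of weak excluded middle to
Here-and-There induce the same equivalence on programs \cite{dJH03}. We answer
them for structural equivalences. In particular, we:

\begin{itemize}
\item show that SMR-equivalence is equality of models in a six-valued
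  semantics;
\item prove that the structural equivalences correspond one-to-one to certain
  vectors of five thresholds, and give the models for each vector
  (Theorem~\ref{thm:main}, our main result);
\item deduce that all of them are coNP-complete except SMR-equivalence, that
  exactly 23 are closed under adding a common body atom, and that exactly three
  are weakest among those separating the two programs above;
\item prove that with RE-models in place of SE-models there are continuum many
  such equivalences.
\end{itemize}

The closest classifications we know of concern paraconsistent logics. Pynko
\cite{Pyn00} showed that exactly one logic lies strictly between the Logic of
Paradox and classical logic, and one of our five parameters mirrors this chain
of three. Belnap's logic, on the other hand, has continuum many extensions
\cite{Pre23}. So a finite-valued semantics at the bottom of the range does not
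by itself make a classification possible. The main step in ours is
Lemma~\ref{lem:transfer}, which shows that two simple invariants of a model
account for everything a substitution can detect.

Sect.~\ref{sec:prelim} fixes the notation. Sect.~\ref{sec:main} develops the
model theory and the classification. Sect.~\ref{sec:disc} draws the
consequences and treats RE-models.

\section{Preliminaries}\label{sec:prelim}

We assume a countably infinite supply of atoms. A \emph{rule} $r$ has the form
\[
 H(r)^+;\nt H(r)^-\leftarrow B(r)^+,\nt B(r)^-.
\]
where the four components are finite sets of atoms and $\nt$ is default
negation. A \emph{program} is a finite set of rules. Semantic objects are
taken over a finite \emph{alphabet} $\lang$ containing the atoms of the
programs in question.

\paragraph{SE-Models.}
An \emph{SE-interpretation} is a pair $\an{I,J}$ with
$I\subseteq J\subseteq\lang$. We identify it with the map
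$X:\lang\to\{0,1,2\}$ that is $2$ on $I$, $1$ on $J\setminus I$ and $0$
elsewhere, and order these maps pointwise. We call $X$ \emph{total} if $I=J$.

\emph{Expressions} are built from atoms, $\top$ and $\bot$ by $\land$, $\lor$
and $\nt$. They are evaluated by reading $\top,\bot,\land,\lor$ as
$2,0,\min,\max$, with $\nt0=2$ and $\nt1=\nt2=0$. Thus $\nt\nt p$ differs from
$p$. We read a rule as $H\leftarrow B$, where $H$ is the disjunction of its
head literals and $B$ the conjunction of its body literals. Then $X$ is an
\emph{SE-model} of the rule if $X(B)\le X(H)$. Total SE-models correspond to
classical models. Two programs are \emph{strongly equivalent} ($\eqS$) if and
only if they have the same SE-models \cite{LPV01,Tur03}.

A rule is \emph{tautological} if all SE-interpretations are its SE-models. A
rule $s$ \emph{entails} a rule $r$ if all SE-models of $s$ are SE-models of
$r$. For finite programs, the two notions from \cite{SL11} can be put as
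follows. Programs are \emph{SR-equivalent} ($\eqSR$) if each non-tautological
rule of either program has the same SE-models as some rule of the other. They
are \emph{SMR-equivalent} ($\eqSMR$) if each non-tautological rule of either
program is entailed by some rule of the other. We write
${\equiv_1}\succeq{\equiv_2}$, and call $\equiv_1$ \emph{at least as strong} as
$\equiv_2$, if $\prP\equiv_1\prQ$ always implies $\prP\equiv_2\prQ$. Clearly
${\eqSR}\succeq{\eqSMR}\succeq{\eqS}$.

\paragraph{Substitutions.}
For arbitrary expressions $H$ and $B$, the nested rule $H\leftarrow B$ can be
\emph{translated} into a program \cite{LTT99}. One rewrites $H$ and $B$ by the
laws of bounded distributive lattices, the De Morgan laws (including
$\nt\top=\bot$ and $\nt\bot=\top$) and $\nt\nt\nt E=\nt E$. One then splits
conjunctions in heads and disjunctions in bodies into separate rules, and moves
each $\nt\nt p$ to the other side of the arrow as $\nt p$.

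A \emph{substitution} $\sigma$ maps the atoms of one alphabet to expressions
over another. By $\prP\sigma$ we denote any program obtained by applying
$\sigma$ to $\prP$ and translating the result. For instance, replacing $p$ by
$p_1\lor\nt p_2$ turns $\{q\leftarrow p.\}$ into
$\{q\leftarrow p_1.,\ q\leftarrow\nt p_2.\}$.

\section{Structural Equivalences and their Models}\label{sec:main}

We first give SMR-equivalence a model theory. We then obtain weaker
equivalences by discarding some of its models. Finally, we show that every
structural equivalence arises in this way.

\subsection{Boxes}

The chain $0<1<2$ has six nonempty intervals: the singletons, written $0,1,2$,
and
\[
 \va=[0,1],\qquad \vb=[1,2],\qquad \vc=[0,2].
\]
We apply $\land$ and $\lor$ to intervals endpoint by endpoint, and put
$\nt[i,j]=[\nt j,\nt i]$. So $\nt\va=\nt\vc=\vc$ and $\nt\vb=0$.

\begin{definition}[Box, Model]
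A \emph{box} $V$ assigns an interval to each atom of $\lang$, and hence to each
expression. It is a \emph{model} of $H\leftarrow B$ if
$\min V(B)\le\max V(H)$, and otherwise it \emph{refutes} this rule. A model of
a program is a model of all its rules. We write $\prP\models\prQ$ if all models
of $\prP$ are models of $\prQ$.
\end{definition}

From now on, ``model'' without a prefix has this meaning. Reading the body at
the lower end and the head at the upper end is an idea from the three-valued
semantics of cut-free sequent calculi \cite{Gir87}.

We identify $V$ with the convex sublattice $[V^\bot,V^\top]$ of
SE-interpretations, where $V^\bot(p)=\min V(p)$ and $V^\top(p)=\max V(p)$, and
compare boxes by inclusion. A \emph{point} is a box with one element. The
points that are models of $\prP$ are thus its SE-models. The box $V^t$ results
from $V$ by changing every endpoint $1$ to $2$, which generalises the passage
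from $\an{I,J}$ to $\an{J,J}$. For a substitution $\sigma$, the box
$V\circ\sigma$ assigns $V(\sigma(p))$ to $p$.

Every box $V$ determines a rule $r_V$. Its positive body, negative body,
positive head and negative head consist of the atoms with values in $\{2\}$,
$\{0\}$, $\{\va,1\}$ and $\{\vb,1\}$, respectively. Conversely, for a rule $r$
let $V_r(p)$ be the set of values that meet the following demands: to be $2$ if
$p\in B(r)^+$, to be $0$ if $p\in B(r)^-$, to be at most $1$ if $p\in H(r)^+$,
and to be at least $1$ if $p\in H(r)^-$. We have $V_{r_V}=V$. This description
of rules, and part~3 of the next lemma in the case of points, go back to
\cite{CPV07,SL11}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item If $V$ is a model of $\prP$, then so are $V^t$ and all boxes containing
  $V$.
\item $V$ is a model of $\prP\sigma$ if and only if $V\circ\sigma$ is a model
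  of $\prP$.
\item No box refutes a tautological rule. For any other rule $r$, $V_r$ is a
  box, and $U$ refutes $r$ if and only if $U\subseteq V_r$ or
  $U^t\subseteq V_r$.
\item Every set of boxes with the closure properties in part~1 is the set of
  models of a program.
\end{enumerate}
\end{lemma}
\seeapp

\begin{theorem}\label{thm:smr}
Two programs are SMR-equivalent if and only if they have the same models.
\end{theorem}
\seeapp

In particular, $\prP\sigma$ is unique up to SMR-equivalence, so the following
definition does not depend on how translations are carried out.

\begin{definition}[Structural Equivalence]
An equivalence relation $\approx$ on programs is \emph{structural} if
${\eqSMR}\succeq{\approx}\succeq{\eqS}$, and $\prP\approx\prQ$ implies both
$\prP\cup\prR\approx\prQ\cup\prR$ and $\prP\sigma\approx\prQ\sigma$ for all
programs $\prR$ and substitutions $\sigma$.
\end{definition}

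Given closure under union, the bound ${\approx}\succeq{\eqS}$ only says that
equivalent programs have the same answer sets. Nor would anything be gained by
replacing $\eqSMR$ with $\eqSR$. By the absorption laws, both $\{s\}$ and
$\{s,s'\}$ are translations of $s$ whenever $s'$ extends $s$ by a literal. If
the choice of translation is not to matter, they must be identified, and this
already leads to $\eqSMR$:

\begin{lemma}\label{lem:sr}
Let $\approx$ be an equivalence relation closed under union, with
${\eqSR}\succeq{\approx}$. If $\{s\}\approx\{s,s'\}$ whenever $s'$ extends $s$
by a literal, then ${\eqSMR}\succeq{\approx}$.
\end{lemma}
\seeapp

\subsection{Kinds, Ranks and Thresholds}

SMR-equivalence takes all models into account, and strong equivalence only the
points. We now define two invariants by which models can be selected in between.

A box $V$ is \emph{sharp} if $V^t$ is a point, that is, if it takes neither the
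value $\va$ nor $\vc$. Otherwise it is \emph{vague}. It is \emph{canonical} if
$V^t$ is not a proper subset of $V$. Equivalently, if it takes the value $\vb$,
then it also takes $1$ or $\va$. This says exactly that $r_V$ is a canonical
rule in the sense of \cite{SL11}. By Lemma~\ref{lem:basic}, every
inclusion-minimal model of a program is canonical.

Let $\an V$ be the set of values that expressions take under $V$.

\begin{definition}[Kind]
A canonical box $V$ that is not a point has \emph{kind} $i$ if $\an V=K_i$,
where
\begin{gather*}
 K_0=\{0,1,\vb,2\},\qquad K_1=\{0,\vc,2\},\qquad K_2=\{0,\va,\vc,2\},\\
 K_3=\{0,\va,\vb,\vc,2\},\qquad K_4=\{0,1,\va,\vb,\vc,2\}.
\end{gather*}
\end{definition}

Every such box has a kind. If it is sharp, the kind is $0$. If it is vague and
takes the value $1$, the kind is $4$, because $1\land\vc=\va$ and
$1\lor\vc=\vb$. Otherwise the kind is $1$, $2$ or $3$, according to whether it
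takes neither $\va$ nor $\vb$, only $\va$, or both.

The second invariant measures how closely the sharp models of a program
approach a box. A sharp box $U$ is \emph{below} $V$ if $U^t\subseteq V^t$ and
$U^\top\le V^\top$. A \emph{stack} is a sequence $U_1,\dots,U_h$ of sharp
boxes, not necessarily distinct, with $U_j^t=U_{j+1}^t$ and
$U_j^\top\le U_{j+1}^\bot$ for all $j<h$. We use the order
$0<1<\dots<\omega<\omega+1<\infty$.

\begin{definition}[Rank]
The \emph{rank} $\rk_\prP(V)$ of a model $V$ of $\prP$ is the largest entry of
the following list whose condition holds.
\begin{center}
\begin{tabular}{l@{\quad}l}
$0$ & no condition;\\
$1$ & $\prP$ has a total SE-model;\\
$2$ & $\prP$ has a total SE-model in $V^t$;\\
$2+h$ & there is a stack of $h\ge1$ models of $\prP$, all below $V$;\\
$\omega$ & $\prP$ has an SE-model below $V$;\\
$\omega+1$ & $V$ is sharp and $\prP$ has an SE-model $X$ below $V$ with
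  $X\le V^\bot$.
\end{tabular}
\end{center}
\end{definition}

Each condition implies the earlier ones, since a point can be repeated in a
stack. A stack with more than $|\lang|$ members contains a point, so the
largest entry exists. A sharp model is below itself and has rank at least $3$.

\begin{example}\label{ex}
The only SE-model of $\{p.,\ q\leftarrow p.\}$ is $(p,q)=(2,2)$. Five of its
models refute the fact $q$. The box $(\vc,0)$ has kind $1$ and rank $1$. The
boxes $(\vb,1)$, $(\vc,\va)$, $(\vb,\va)$ and $(\vc,1)$ have kinds $0,2,3$ and
$4$. These four have rank $3$, since $(\vb,1)$ is the only sharp model below
any of them.
\end{example}

\begin{definition}[Threshold Vector, $\theta$-Model]
A \emph{threshold vector} is a tuple
$\theta=(\theta_0;\theta_1,\theta_2,\theta_3,\theta_4)$ such that
\begin{enumerate}
\item[(T1)] $\theta_0\in\{0,\omega,\omega+1,\infty\}$, $\theta_1\in\{0,1,2\}$
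  and $\theta_2,\theta_3,\theta_4\in\mathbb N\cup\{\omega,\infty\}$;
\item[(T2)] $\theta_1\le\theta_2\le\theta_3\le\theta_4$ and
  $\theta_0\le\theta_4$;
\item[(T3)] if $\theta_0\ne0$, then no entry is a natural number greater than
  $2$.
\end{enumerate}
A model $V$ of $\prP$ is a \emph{$\theta$-model} of $\prP$ if it is a point, or
if it has a kind $i$ and $\rk_\prP(V)\ge\theta_i$. We write
$\prP\equiv_\theta\prQ$ if $\prP$ and $\prQ$ have the same $\theta$-models.
\end{definition}

\begin{proposition}\label{prop:sound}
For every threshold vector $\theta$, the relation $\equiv_\theta$ is
independent of the alphabet and is structural. Moreover,
$\prP\equiv_\theta\prP\cup\{r\}$ if and only if no $\theta$-model of $\prP$
refutes $r$.
\end{proposition}
\seeapp

Each threshold can be measured separately:

\begin{lemma}\label{lem:test}
Let $i=0$ and $\rho\in\{3,\omega,\omega+1\}$, or $i=1$ and $\rho\in\{0,1\}$, or
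$i\in\{2,3,4\}$ and $\rho\le\omega$. There is a program $\prP$ with a minimal
model $V$ of kind $i$ and rank $\rho$. For every threshold vector $\theta$, we
have $\prP\equiv_\theta\prP\cup\{r_V\}$ if and only if $\rho<\theta_i$.
\end{lemma}
\seeapp

\subsection{Reconstructing the Thresholds}

It remains to show that there are no further invariants. Say that $\prQ$
\emph{reaches} the model $V$ of $\prP$ if there is a substitution $\sigma$ such
that $\prQ\models\prP\sigma$ and $V=U\circ\sigma$ for some model $U$ of $\prQ$.
In this situation, any law that removes $V$ from the models of $\prP$ has an
instance that removes $U$ from the models of $\prQ$. Call a sharp model of
$\prQ$ \emph{floating} if no SE-model of $\prQ$ is below it.

\begin{lemma}[Transfer]\label{lem:transfer}
A program $\prQ$ reaches a model $V$ of $\prP$ in each of the following cases:
\begin{enumerate}
\item[(a)] $V$ is sharp and $\prQ$ has a floating model;
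\item[(b)] $\prQ$ has a minimal model $W$, not a point, with
  $\an V\subseteq\an W$ and $\rk_\prQ(W)\le\rk_\prP(V)$.
\end{enumerate}
\end{lemma}
\seeapp

The difficulty is that $\sigma$ must send \emph{all} models of $\prQ$ to models
of $\prP$, although the two programs are otherwise unrelated. The proof sends
most of them to boxes containing $V$, $V^t$ or a fixed total SE-model of
$\prP$. Only the sharp models below $W$ resist this treatment, and the rank
provides enough room for them.

\begin{theorem}\label{thm:main}
The structural equivalences are exactly the relations $\equiv_\theta$, where
$\theta$ is a threshold vector. Moreover,
${\equiv_\theta}\succeq{\equiv_{\theta'}}$ if and only if
$\theta_i\le\theta'_i$ for all $i$. In particular, distinct vectors give
distinct equivalences.
\end{theorem}
\seeapp

The least vector $(0;0,0,0,0)$ therefore gives SMR-equivalence, and the
greatest vector $(\infty;2,\infty,\infty,\infty)$ gives strong equivalence.

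\section{Discussion}\label{sec:disc}

The definition of a structural equivalence does not ask for decidability, but
Theorem~\ref{thm:main} provides it. It also singles out the notion proposed in
\cite{SL11} as the only tractable one, unless $\mathrm P=\mathrm{NP}$.

\begin{corollary}\label{cor:complexity}
SMR-equivalence is decidable in polynomial time. Every other structural
equivalence is coNP-complete.
\end{corollary}
\seeapp

Next we return to the example that motivated the rule-wise view.

\begin{corollary}\label{cor:dep}
Exactly ten structural equivalences identify $\{p.,\ q.\}$ with
$\{p.,\ q\leftarrow p.\}$, namely those with
$\theta\ge(\omega;2,\omega,\omega,\omega)$. Among the others, exactly three are
weakest. Their vectors are
\[
 (0;2,\infty,\infty,\infty),\qquad(\infty;1,\infty,\infty,\infty),\qquad
 (\infty;2,2,\infty,\infty).
\]
\end{corollary}
\seeapp

The first of the three is equality of sharp models. So the single truth value
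$\vb$, added to those of Here-and-There, is enough to retain this dependency.

Programs are often made conditional. Let $\prP^z$ result from $\prP$ by adding
the atom $z$ to every body. We call $\approx$ \emph{closed under conditions} if
$\prP\approx\prQ$ implies $\prP^z\approx\prQ^z$ for all $z$. This further law
leaves only finitely many choices.

\begin{theorem}\label{thm:23}
The equivalence $\equiv_\theta$ is closed under conditions if and only if all
entries of $\theta$ belong to $\{0,2,\infty\}$. There are exactly 23 such
equivalences.
\end{theorem}
\seeapp

We can also tell which equivalences are given by finitely many laws. Call a
structural equivalence \emph{finitely based} if it is the strongest one that
contains some finite set of pairs of programs.

\begin{corollary}\label{cor:basis}
If $\theta_0=0$ and some entry of $\theta$ is $\omega$, then $\equiv_\theta$ is
not finitely based. Otherwise it is finitely based, and five pairs suffice.
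\end{corollary}
\seeapp

Finally, we consider the \emph{RE-models} of \cite{SL12,SL17}, which were
introduced to distinguish $\nt p\leftarrow q$ from $\leftarrow p,q$. In our
notation, $X$ is an RE-model of $H\leftarrow B$ unless $X(B)=2$ and $X(H)<2$.
RE-equivalence and RMR-equivalence are defined like strong equivalence and
SMR-equivalence, with RE-models in place of SE-models. RE-models are not closed
under the passage from $X$ to $X^t$, on which Lemma~\ref{lem:transfer} relies,
and the outcome is entirely different.

\begin{theorem}\label{thm:re}
Between RMR-equivalence and RE-equivalence there are $2^{\aleph_0}$ equivalence
relations closed under union and substitution. In particular, some of them are
undecidable.
\end{theorem}
\seeapp

The proof follows the familiar route to a continuum of logics through an
infinite antichain of finite structures, as in \cite{Pre23}.

Theorem~\ref{thm:main} uses substitution of arbitrary expressions. It does not
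classify equivalences closed only under renaming of atoms, or those defined
only on normal programs. It also does not supply update operators. Which of the
equivalences that survive Corollary~\ref{cor:dep} admit useful ones is a
question for further work.

\appendix

\section{Proofs}\label{app}

\proofof{Lemma~\ref{lem:basic}}
1. The operations on intervals are monotone under inclusion, and they commute
with the monotone map that changes $1$ to $2$. So $U\subseteq V$ implies
$U(E)\subseteq V(E)$, and $V^t(E)=V(E)^t$. Both claims follow.

2. We have $V(E\sigma)=(V\circ\sigma)(E)$, so it suffices to check that
translation preserves models. The rewriting laws hold for intervals because
they hold at the endpoints. Splitting preserves models because $\land$ and
$\lor$ act endpoint by endpoint. Finally, the pair
$(\min V(\nt\nt p),\max V(\nt p))$ is $(2,0)$ or $(0,2)$. So $\nt\nt p$ in the
body and $\nt p$ in the head either both have no effect or both make $V$ a
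model. The same holds for the pair $(\min V(\nt p),\max V(\nt\nt p))$.

3. A box $U$ refutes $H\leftarrow B$ exactly if $\min U(B)=2$ and
$\max U(H)\le1$, or $\min U(B)\ge1$ and $\max U(H)=0$. The first alternative
says that $U(p)\subseteq V_r(p)$ for all $p$. The second says the same of
$U^t$. If some $V_r(p)$ is empty, no box refutes $r$. Otherwise the points of
$V_r$ refute $r$, so $r$ is not tautological.

4. Take the rules $r_U$ for all boxes $U$ outside the set, and apply part~3.
\qed

\proofof{Theorem~\ref{thm:smr}}
Let $r$ be non-tautological. We claim that a rule $s$ entails $r$ if and only
if $V_r$ refutes $s$. This is a form of the entailment criterion of
\cite{CPV07}.

If $V_r$ refutes $s$, then by Lemma~\ref{lem:basic} every box refuting $r$
refutes $s$. In particular, $s$ entails $r$. Conversely, let $s$ entail $r$, so
that every point of $V_r$ refutes $s$. Suppose that $V_r$ does not. Then
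$V_r\not\subseteq V_s$ and $V_r^t\not\subseteq V_s$. So there are atoms $p,q$
and values $i\in V_r(p)$, $j\in V_r(q)$ with $i\notin V_s(p)$ and
$j^t\notin V_s(q)$. If $p=q$, one of the two values has both properties, since
otherwise $i=j=1$ and the value $2$ would lie both inside and outside $V_s(p)$.
In any case, $V_r$ has a point $X$ with $X,X^t\notin V_s$. This point does not
refute $s$, a contradiction.

Hence $\prP\models\{r\}$ if and only if $r$ is tautological or is entailed by a
single rule of $\prP$. The theorem follows. \qed

\proofof{Lemma~\ref{lem:sr}}
Write $s\rhd r$ for $\{s\}\approx\{s,r\}$. By closure under union, $\rhd$ is
transitive, and it suffices to prove $s\rhd r$ whenever $s$ entails a
non-tautological rule $r$. By the preceding proof, $V_r\subseteq V_s$ or
$V_r^t\subseteq V_s$. In the first case, adding the literals of $r$ to $s$
gives a rule with box $V_r$, and hence with the SE-models of $r$. In the second
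case, add $\nt p$ to the body of $s$ for all $p\in H(s)^+$. The result has the
same SE-models as the rule $s'$ given by
\[
 \nt(H(s)^-\cup B(s)^+)\leftarrow\nt(B(s)^-\cup H(s)^+).
\]
Since $V_r\subseteq V_{s'}$, we obtain $s\rhd s'\rhd r$. \qed

\begin{lemma}\label{lem:mono}
If $V$ is a model of $\prP\sigma$, then $\an{V\circ\sigma}\subseteq\an V$ and
$\rk_\prP(V\circ\sigma)\ge\rk_{\prP\sigma}(V)$.
\end{lemma}
\begin{proof}
The first claim is immediate. The map $U\mapsto U\circ\sigma$ sends models of
$\prP\sigma$ to models of $\prP$, preserves inclusion and commutes with
$U\mapsto U^t$. It preserves points, total points and sharp boxes.

Since $U(\nt E)=U^t(\nt E)$, induction on $E$ gives three further facts. For
sharp $U$ we have $U(E)=[U^\bot(E),U^\top(E)]$. For points $X\le Y$ with
$X^t=Y^t$ we have $X(E)\le Y(E)$. If $U$ is below $V$, then
$\max U(E)\le\max V(E)$. So the map preserves every condition in the definition
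of rank. \qed
\end{proof}

\proofof{Proposition~\ref{prop:sound}}
Write $\prP\models_\theta\prQ$ if all $\theta$-models of $\prP$ are models of
$\prQ$. We first show:
\begin{equation}\label{eq:cut}
 \text{if $\prP\models_\theta\prQ$, then every $\theta$-model of $\prP$ is a
 $\theta$-model of $\prQ$.}
\end{equation}
For points this is clear. For a $\theta$-model $V$ of kind $i$, it suffices to
show that the witnesses for $\rk_\prP(V)\ge\theta_i$ are models of $\prQ$.
Unless $3\le\theta_i<\omega$, the witnesses are points, and hence
$\theta$-models of $\prP$. If $3\le\theta_i<\omega$, they are sharp models $U$
of $\prP$, and $\theta_0=0$ by (T3). Then $U$ is a $\theta$-model if it is
canonical, and otherwise it contains the $\theta$-model $U^t$. This proves
\eqref{eq:cut}.

It follows that $\prP\equiv_\theta\prQ$ if and only if $\prP\models_\theta\prQ$
and $\prQ\models_\theta\prP$, which gives the last claim of the proposition.
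Closure under union follows too, because by \eqref{eq:cut} every $\theta$-model
of $\prP\cup\prR$ is one of $\prP$.

For substitution, let $\prP\models_\theta\prQ$ and let $V$ be a $\theta$-model
of $\prP\sigma$. We must show that $U=V\circ\sigma$ is a model of $\prQ$. By
(T2), $K_j\subseteq K_i$ implies $\theta_j\le\theta_i$. So if $U$ is canonical,
it is a $\theta$-model of $\prP$ by Lemma~\ref{lem:mono}. Otherwise $U$
contains $U^t$, which is a point or has kind $1$. In the latter case $V$ is
vague, and
\[
 \rk_\prP(U^t)\ge\min\{2,\rk_\prP(U)\}\ge\min\{2,\rk_{\prP\sigma}(V)\}
 \ge\theta_1 .
\]
Thus $U$ always contains a $\theta$-model of $\prP$, as required.

Independence of the alphabet is a special case. Apply the last argument to the
inclusion of one alphabet in another, and to the substitution that replaces the
additional atoms by $\bot$. Finally, the $\theta$-models of a program are
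determined by its models, and they determine its SE-models. So
${\eqSMR}\succeq{\equiv_\theta}\succeq{\eqS}$. \qed

\proofof{Lemma~\ref{lem:test}}
If $i\ge2$ and $2\le\rho<\omega$, put $h=\rho-2$, and otherwise put $h=0$. We
use the atoms $x,y,z_0,\dots,z_h$. Let $V(z_k)=2$ for all $k$, and let
$(V(x),V(y))$ be
\[
 (1,\vb),\quad(\vc,\vc),\quad(\va,\vc),\quad(\va,\vb),\quad(1,\vc)
\]
for $i=0,\dots,4$, respectively. Write $\mathbf0,\mathbf1,\mathbf2$ for the
constant points. For $1\le j\le h$, let $Y_j$ assign $2$ to
$z_1,\dots,z_{j-1}$, the value $\vb$ to $z_j$, and $1$ to all other atoms. As
\emph{generators} we take $V$ and the following boxes:
\begin{center}
\begin{tabular}{l@{\quad}l@{\qquad}l@{\quad}l}
$i\ge1$, $\rho=0$: & none & $i=0$, $\rho=3$: & none\\
$i\ge1$, $\rho=1$: & $\mathbf0$ & $i=0$, $\rho=\omega$: &
  $(x,y,z_0)=(1,2,1)$\\
$i\ge2$, $\rho=2+h$: & $\mathbf2,Y_1,\dots,Y_h$ & $i=0$, $\rho=\omega+1$: &
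  $\mathbf1$\\
$i\ge2$, $\rho=\omega$: & $\mathbf1$ & &
\end{tabular}
\end{center}
By Lemma~\ref{lem:basic}, there is a program $\prP$ whose models are the boxes
containing $G$ or $G^t$ for some generator $G$. The values at $x$ and $z_0$
show that none of these $G$ and $G^t$ is properly contained in $V$. So $V$ is a
minimal model.

In the case $i\ge2$, $\rho=2+h$, the boxes $Y_1,\dots,Y_h$ form a stack below
$V$. Every sharp model below $V$ contains some $Y_j$, and these indices
increase strictly along a stack. So the rank is $2+h$. In the case $i=0$,
$\rho=3$, every model below $V$ contains $V$, so stacks below $V$ have length
one. In the remaining cases, the rank can be read off from the SE-models of
$\prP$, of which there are at most two.

If $\rho\ge\theta_i$, then $V$ is a $\theta$-model refuting $r_V$. Conversely,
let a $\theta$-model $U$ refute $r_V$. By minimality, $U=V$ or $U^t=V$. In the
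second case $i=1$, and $U$ is vague and has rank $\rho$, so $\rho\ge\theta_1$
by (T2). In both cases $\rho\ge\theta_i$. \qed

\paragraph{Corners.}
We build substitutions from monotone maps, in the manner of the duality between
finite distributive lattices and ordered sets \cite{DP90}. Let $\Lambda$ be the
set of all $p$, $\nt p$ and $\nt\nt p$ with $p\in\lang$. The \emph{corners} of
a box $U$ over $\lang$ are
\begin{align*}
 u_1&=\{L\in\Lambda\mid\min U(L)=2\}, &
 u_2&=\{L\in\Lambda\mid\min U(L)\ge1\},\\
 u_3&=\{L\in\Lambda\mid\max U(L)=2\}, &
 u_4&=\{L\in\Lambda\mid\max U(L)\ge1\}.
\end{align*}
Those of $W$ are written $w_1,\dots,w_4$. Both $u_2$ and $u_3$ lie between
$u_1$ and $u_4$, and $U^t$ has the corners $u_2,u_2,u_4,u_4$.

If $U$ is sharp, then $u_2=u_4$, and each corner contains exactly one of
$\nt p,\nt\nt p$ for every $p$. We call such corners \emph{exact}. If $U$ is
vague, then $u_1,u_2$ contain at most one member of each such pair and miss
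some pair entirely, and we call them \emph{low}. Its corners $u_3,u_4$ meet
every pair and contain some pair, and we call them \emph{high}. So an inclusion
between corners never goes downwards in the order low, exact, high. Comparing
the definitions atom by atom gives:
\begin{enumerate}
\item[(C1)] $u_3\subseteq w_3$ if and only if $U^t\subseteq W^t$ and
  $U^\top\le W^\top$. For sharp $U$, this says that $U$ is below $W$.
\item[(C2)] If $u_3\subseteq w_3$ and $w_1\subseteq u_1$, then $U\subseteq W$.
\item[(C3)] If $u_4\subseteq w_3$, then $U^t\subseteq W$.
\item[(C4)] If $U$ is sharp and one of its corners is comparable with a corner
  of $W$, then $U^t\subseteq W^t$. If both boxes are sharp, then
  $u_3\subseteq w_1$ if and only if $U,W$ is a stack.
\end{enumerate}

For a box $V$ over a second alphabet $\lang'$, let $v_1,\dots,v_4$ be the sets
of \emph{atoms} in its corners, which we call its \emph{bounds}. They determine
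$V$. A box contains $V$ exactly if its first two bounds are contained in
$v_1,v_2$ and its last two contain $v_3,v_4$, respectively.

\begin{lemma}\label{lem:real}
Let $\mathcal C$ be a family of subsets of $\Lambda$, and let $\varphi$ be a
monotone map from $\mathcal C$ to subsets of $\lang'$. There is a substitution
$\sigma$ such that, for every box $U$ with all corners in $\mathcal C$, the
bounds of $U\circ\sigma$ are $\varphi(u_1),\dots,\varphi(u_4)$.
\end{lemma}
\begin{proof}
Put $\sigma(q)=\bigvee\{\bigwedge e\mid e\in\mathcal C,\ q\in\varphi(e)\}$.
Each of the four conditions defining corners holds for a conjunction exactly if
it holds for all conjuncts, and for a disjunction exactly if it holds for some
disjunct. So $\sigma(q)$ meets the $i$-th condition exactly if
$q\in\varphi(e)$ for some $e\in\mathcal C$ with $e\subseteq u_i$. By
monotonicity, this means $q\in\varphi(u_i)$. \qed
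\end{proof}

\proofof{Lemma~\ref{lem:transfer}}
Let $\prQ$ be over $\lang$ and $\prP$ over $\lang'$, and let $\mathcal C$
consist of the corners of the models of $\prQ$. By Lemma~\ref{lem:real}, it
suffices to find a monotone $\varphi$ under which the image of every model of
$\prQ$ contains a model of $\prP$, and one of the images is $V$.

\smallskip\noindent\emph{Case (a).}
Choose a floating model $W$ of $\prQ$ with $w_3$ minimal. A sharp model $U$
below $W$ is floating as well, so $u_3=w_3$. It is not a point, so
$u_1\subsetneq w_3$. No sharp model $U$ has $u_4\subseteq w_3$, because $U^t$
would be an SE-model below $W$.

Put $M=v_2=v_4$. Let $\varphi$ be $\emptyset$ on low corners and $\lang'$ on
high corners. For exact $e$, let $\varphi(e)$ be $v_1$ if $e\subsetneq w_3$,
$v_3$ if $e=w_3$, and $M$ otherwise. This map is monotone. Vague models are
sent to the box of all SE-interpretations, which contains $V$. Sharp models
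below $W$, including $W$, are sent to $V$. The image of any other sharp model
contains $\an{M,M}=V^t$.

\smallskip\noindent\emph{Case (b).}
We may assume that (a) does not apply. Since $\an V\subseteq\an W$, each $V(q)$
is the value under $W$ of a disjunction of conjunctions of members of
$\Lambda$. Hence $w_i\subseteq w_j$ implies $v_i\subseteq v_j$. Put
\[
 \lo(e)=\bigcup\{v_i\mid w_i\subseteq e\},\qquad
 \hi(e)=\bigcap\{v_i\mid e\subseteq w_i\},
\]
where the empty intersection is $\lang'$. Both maps are monotone,
$\lo(e)\subseteq\hi(e)$, and $\lo(w_i)=\hi(w_i)=v_i$. Given a monotone map
$\chi$ on exact corners, to be chosen below, define
\[
 \varphi(e)=\begin{cases}
 \lo(e)&\text{if $e$ is low,}\\
 (\lo(e)\cup\chi(e))\cap\hi(e)&\text{if $e$ is exact,}\\
 \hi(e)&\text{if $e$ is high.}
 \end{cases}
\]
This map lies between $\lo$ and $\hi$ and is monotone on each of the three
classes. So it is monotone, and it sends $W$ to $V$.

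Let $U\ne W$ be a model of $\prQ$. By (C2), (C3) and the minimality of $W$:
\begin{enumerate}
\item[(M1)] If $u_3\subseteq w_3$, then $w_1\not\subseteq u_1$, and hence
  $\lo(u_1)=\emptyset$.
\item[(M2)] If $u_4\subseteq w_3$, then $U^t=W$. In this event $v_3=v_4$, and
  $U$ is vague because $W$ is not a point.
\end{enumerate}

\emph{Suppose that $U$ is vague.} Only $w_1$ and $w_2$ can be contained in a
low corner, so $\varphi(u_1)\subseteq\varphi(u_2)\subseteq v_2$. Only $w_3$ and
$w_4$ can contain a high corner. So $\varphi(u_3)\supseteq v_3$ and, by (M2),
$\varphi(u_4)\supseteq v_4$. If $u_3\subseteq w_3$, then
$\varphi(u_1)=\emptyset$ by (M1), and the image of $U$ contains $V$. Otherwise
$\varphi(u_3)\supseteq v_4$, and the image contains $V^t$.

\emph{It remains to treat sharp $U$.} If $\rk_\prQ(W)=0$, there are no sharp
models. If $\rk_\prQ(W)=1$, then by (C4) no exact corner in $\mathcal C$ is
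comparable with a corner of $W$. So $\varphi=\chi$ on exact corners, and we let
$\chi$ be constantly $M$, for a total SE-model $\an{M,M}$ of $\prP$.

Now let $\rk_\prQ(W)\ge2$. We choose a set $M$, and define $\chi(e)$ for exact
$e\subseteq w_3$, as follows.
\begin{itemize}
\item Let $\rk_\prQ(W)=2+h$ be finite. Take a stack $Y_1,\dots,Y_h$ of models
  of $\prP$ below $V$, and write $Y_j=[\an{A_j,M},\an{B_j,M}]$ and
  $B_0=\emptyset$. If $h=0$, take any total SE-model $\an{M,M}$ of $\prP$ in
  $V^t$. Let $d(e)$ be the greatest length of a stack of models of $\prQ$ below
  $W$ whose last member has its third corner contained in $e$, or $0$ if there
  is none. Then $d$ is monotone and $d(e)\le h$. Put $\chi(e)=B_{d(e)}$.
\item Let $\rk_\prQ(W)\ge\omega$. Take an SE-model $\an{I,M}$ of $\prP$ below
  $V$, with $I\subseteq v_1$ if $\rk_\prQ(W)=\omega+1$. Put $\chi(e)=I$.
\end{itemize}
For exact $e\not\subseteq w_3$, put $\chi(e)=M$. In both cases $\chi$ is
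monotone, $\an{M,M}$ is a model of $\prP$, $v_2\subseteq M\subseteq v_4$, and
$\chi(e)\subseteq v_3\cap M$ for $e\subseteq w_3$. If $W$ is sharp, then so is
$V$, and $v_2=M=v_4$.

For exact $e\not\subseteq w_3$ we have $\lo(e)\subseteq M\subseteq\hi(e)$.
Indeed, if $W$ is vague, only $v_1,v_2$ can contribute to $\lo(e)$ and only
$v_4$ to $\hi(e)$. If $W$ is sharp, all $v_i$ are contained in $M$, and only
$v_2=v_4$ can contribute to $\hi(e)$. Hence $\varphi(e)=M$. By (M2), this gives
$\varphi(u_2)=\varphi(u_4)=M$. If moreover $u_3\not\subseteq w_3$, the image of
$U$ contains $\an{M,M}$.

So let $u_3\subseteq w_3$, which means that $U$ is below $W$. By (M1),
$\varphi(u_1)\subseteq\chi(u_1)$. We claim that $\chi(u_3)\subseteq\hi(u_3)$.
The sets $v_3$ and $v_4$ contain $\chi(u_3)$. The set $v_2$ contributes to
$\hi(u_3)$ only if $W$ is sharp, and then it equals $M$. The set $v_1$
contributes only if $W$ is sharp and $u_3\subseteq w_1$. Then $V$ is sharp, and
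$U$ is not floating because (a) does not apply. An SE-model of $\prQ$ below $U$
shows that $\rk_\prQ(W)=\omega+1$, so $\chi(u_3)=I\subseteq v_1$. This proves
the claim, and with it $\chi(u_3)\subseteq\varphi(u_3)$.

The image of $U$ therefore contains the box
$[\an{\chi(u_1),M},\an{\chi(u_3),M}]$. If the rank of $W$ is infinite, this box
is the model $\an{I,M}$. If it is finite, then $d(u_3)\ge d(u_1)+1$, because by
(C4) we can append $U$ to a stack witnessing $d(u_1)$. So the box contains the
model $Y_{d(u_1)+1}$. \qed

\proofof{Theorem~\ref{thm:main}}
Each $\equiv_\theta$ is structural by Proposition~\ref{prop:sound}. If
$\theta\le\theta'$, every $\theta'$-model is a $\theta$-model. So
$\models_\theta$ is contained in $\models_{\theta'}$, and
${\equiv_\theta}\succeq{\equiv_{\theta'}}$. If instead $\theta'_i<\theta_i$ for
some $i$, apply Lemma~\ref{lem:test} with $\rho=\theta'_i$, or with $\rho=3$ if
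$i=0$ and $\theta'_0=0$. This gives two programs that are identified by
$\equiv_\theta$ and not by $\equiv_{\theta'}$.

Now let $\approx$ be structural. Write $\prP\vdash r$ for
$\prP\approx\prP\cup\{r\}$. By closure under union, $\prP\approx\prQ$ holds
exactly if each of the two programs derives all rules of the other. So it
suffices to find $\theta$ such that $\prP\vdash r$ exactly if no $\theta$-model
of $\prP$ refutes $r$.

For $\prP$ over $\lang$, let $\overline\prP$ be the finite set of rules $r$
over $\lang$ with $\prP\vdash r$. Call $\prQ$ \emph{closed} if
$\overline\prQ=\prQ$. Then $\prP\subseteq\overline\prP\approx\prP$, and
$\overline\prP$ is closed. We note:
\begin{equation}\label{eq:reach}
 \parbox{0.8\textwidth}{if a closed program $\prQ$ reaches the model $V$ of
 $\prP$, and $\prP\vdash r$, then $V$ is a model of $r$.}
\end{equation}
Indeed, let $\prQ\models\prP\sigma$ and $V=U\circ\sigma$ for a model $U$ of
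$\prQ$. By Theorem~\ref{thm:smr} and the closure laws,
\[
 \prQ\approx\prQ\cup\prP\sigma\approx\prQ\cup\prP\sigma\cup\{r\}\sigma .
\]
As $\prQ$ is closed, it contains $\{r\}\sigma$. So $U$ is a model of
$\{r\}\sigma$, and $V$ is a model of $r$.

\emph{The vector.} Consider all pairs $(\prQ,W)$, over all alphabets, where
$\prQ$ is closed and $W$ is a minimal model of $\prQ$ that is not a point. Let
$m_i$ be the least value of $\rk_\prQ(W)$ among the pairs with
$K_i\subseteq\an W$, or $\infty$ if there are none. Put $\theta_i=m_i$ for
$i\ge2$ and $\theta_1=\min\{m_1,2\}$. Put $\theta_0=0$ if $m_0<\omega$, and
$\theta_0=m_0$ otherwise.

Vague boxes never have rank $\omega+1$, which gives (T1). The inclusions among
the $K_i$ give (T2). If some pair has $3\le\rk_\prQ(W)<\omega$, then $\prQ$ has
a sharp model below $W$, and this model is floating. A minimal model inside it
is floating too, so it has kind $0$ and finite rank. Hence $\theta_0=0$, which
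gives (T3).

\emph{Suppose that $\prP\vdash r$,} and let $V$ be a $\theta$-model of $\prP$.
If $V$ is a point, or has kind $1$ and rank at least $2$, it contains an
SE-model of $\prP$. Then it is a model of $r$, because
${\approx}\succeq{\eqS}$. Otherwise let $i$ be its kind. If
$\rk_\prP(V)\ge m_i$, apply Lemma~\ref{lem:transfer}(b) to a pair attaining
$m_i$. The only other possibility is $i=0$ and $3\le\rk_\prP(V)<m_0<\omega$.
Then the program in a pair attaining $m_0$ has a floating model, and
Lemma~\ref{lem:transfer}(a) applies. In both cases, $V$ is a model of $r$ by
\eqref{eq:reach}.

\emph{Suppose that $\prP\not\vdash r$.} Then $\overline\prP$ and
$\overline\prP\cup\{r\}$ are not SMR-equivalent. So some model of
$\overline\prP$ refutes $r$, and hence some minimal model $W$ does. Either $W$
is a point, or it has a kind $i$ and
\[
 \rk_\prP(W)\ge\rk_{\overline\prP}(W)\ge m_i\ge\theta_i .
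\]
Thus $W$ is a $\theta$-model of $\prP$ that refutes $r$. \qed

\proofof{Corollary~\ref{cor:complexity}}
By the proof of Theorem~\ref{thm:smr}, SMR-equivalence is decided by comparing
the boxes of pairs of rules. For fixed $\theta$, the failure of
$\prP\equiv_\theta\prQ$ is certified by a $\theta$-model of one program that
refutes a rule of the other, together with a bounded number of boxes witnessing
that its rank meets the threshold. So $\equiv_\theta$ is in coNP.

If $\theta$ is not the least vector, then $\theta_4>0$. Given a set of clauses,
let $\prP$ consist of the corresponding constraints, and let $r$ be
$x;\nt x\leftarrow$ for a fresh atom $x$. A box refutes $r$ exactly if it
assigns $1$ to $x$. If the clauses are satisfiable, an SE-model of $\prP$
refutes $r$. If not, all models of $\prP$ are vague and have rank $0$. Those
refuting $r$ have kind $4$, so they are not $\theta$-models. Hence
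$\prP\equiv_\theta\prP\cup\{r\}$ exactly if the clauses are unsatisfiable. \qed

\proofof{Corollary~\ref{cor:dep}}
We have $\{p.,\ q.\}\models\{p.,\ q\leftarrow p.\}$. So the programs are
identified exactly if none of the five boxes of Example~\ref{ex} is a
$\theta$-model. This means $\theta_0>3$, $\theta_1=2$ and $\theta_2>3$, which
by (T1)--(T3) is the stated inequality. It has four solutions with
$\theta_0=\omega$, and three each with $\theta_0=\omega+1$ and
$\theta_0=\infty$. Any other vector has $\theta_0=0$, $\theta_1\le1$ or
$\theta_2\le2$. It thus lies below one of the three listed vectors, which are
pairwise incomparable. \qed

\proofof{Theorem~\ref{thm:23}}
Let $\equiv_\theta$ be closed under conditions. Take $\prP$ and $V$ from
Lemma~\ref{lem:test} with $\rho<\theta_i$, and a fresh atom $z$. Extend $V$ to
$V'$ by $V'(z)=2$. Then $V'$ is a model of $\prP^z$ of kind $i$, and it refutes
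the rule in $\{r_V\}^z$. Since $\prP^z\equiv_\theta\prP^z\cup\{r_V\}^z$, the
rank of $V'$ is less than $\theta_i$.

This rank is at least $1$, because $\an{\emptyset,\emptyset}$ is a model of
$\prP^z$. If $\rho\ge2$, take a total SE-model $\an{M,M}$ of $\prP$ in $V^t$.
Then $\an{\emptyset,M\cup\{z\}}$ is an SE-model of $\prP^z$. It shows that $V'$
has rank $\omega$ if $i\ge2$, and rank $\omega+1$ if $i=0$. Taking $\rho=0$, we
see that no entry of $\theta$ is $1$. Taking $\rho=2$, or $\rho=3$ for $i=0$,
we see that every entry greater than $2$ is $\infty$.

Conversely, let all entries lie in $\{0,2,\infty\}$. Let
$\prP\models_\theta\prQ$, and let $V$ be a $\theta$-model of $\prP^z$. If
$\min V(z)=0$, then $V$ is a model of $\prQ^z$. Otherwise $V^t(z)=2$, so the
total SE-models of $\prP^z$ in $V^t$ are models of $\prP$. If $V(z)=2$, it
follows that $V$ is a $\theta$-model of $\prP$, and hence a model of $\prQ$ and
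of $\prQ^z$. If $\min V(z)=1$, it follows, using (T2), that $V^t$ is a
$\theta$-model of $\prP$, and hence a model of $\prQ$. Now $V$ could refute a
rule $H\leftarrow B\land z$ of $\prQ^z$ only with $\min V(B)\ge1$ and
$\max V(H)=0$, and then $V^t$ would refute $H\leftarrow B$. So
$\prP^z\models_\theta\prQ^z$.

There are 14 nondecreasing sequences $\theta_1,\dots,\theta_4$ over
$\{0,2,\infty\}$ with $\theta_1\ne\infty$. Each admits $\theta_0=0$, and the
nine with $\theta_4=\infty$ also admit $\theta_0=\infty$. This gives 23
vectors. \qed

\proofof{Corollary~\ref{cor:basis}}
Let $\theta_0=0$, and let some entry be $\omega$. Replacing every $\omega$ by a
sufficiently large $n$ gives a strictly smaller threshold vector. It defines
the same $\theta$-models over alphabets with fewer than $n-2$ atoms. So every
finite set of pairs in $\equiv_\theta$ lies in a strictly stronger structural
equivalence.

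Otherwise, for each $i$ with $\theta_i>0$, take the pair from
Lemma~\ref{lem:test} for the following rank $\rho_i$. If $\theta_i=\omega$, let
$\rho_i$ be $3$ for $i=0$ and $2$ for $i\ge2$. In all other cases, let $\rho_i$
be the greatest rank below $\theta_i$ that the lemma provides for kind $i$.
These pairs lie in $\equiv_\theta$. If they lie in $\equiv_{\theta'}$, then
$\theta'_i>\rho_i$ for all these $i$, and (T1) and (T3) give
$\theta'\ge\theta$. \qed

\proofof{Theorem~\ref{thm:re}}
Call a box $V$ an \emph{R-model} of $H\leftarrow B$ unless $\min V(B)=2$ and
$\max V(H)<2$, and write $\models_R$ for the resulting entailment. As in
Lemma~\ref{lem:basic}, $V$ is an R-model of $\prP\sigma$ exactly if
$V\circ\sigma$ is one of $\prP$, and $V$ fails to be an R-model of $r$ exactly
if $V\subseteq V_r$. So two programs have the same R-models exactly if they are
RMR-equivalent.

For $n\ge1$, let $\Pi_n$ be the ordered set generated by
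\[
 s_0<s_1<\dots<s_{n+1},\qquad d_0<d_1>d_2<\dots<d_{2n+1},
\]
together with $d_0<s_{n+1}$ and $s_n<d_{2n+1}$. Use $\Pi_n$ as an alphabet, and
for $e\in\Pi_n$ put $X^n_e=\an{\{f\mid f\le e\},\Pi_n}$. Then $X^n_e\le X^n_f$
exactly if $e\le f$. As \emph{generators} we take the points $X^n_{d_j}$ and
the boxes $G^n_i=[X^n_{s_i},X^n_{s_{i+1}}]$ for $0\le i\le n$. Let $\prQ_n$
consist of the rules $r_U$ such that $U$ contains no generator. Its R-models
are the boxes that contain a generator. Let $r_n$ be the rule of the box
$G^n_n$. This box contains no other generator, so $\prQ_n$ and
$\prQ_n\cup\{r_n\}$ are RE-equivalent.

\emph{Claim: if $\prQ_m\models_R\prQ_n\sigma$ and
$\prQ_m\not\models_R\{r_n\}\sigma$, then $m=n$.}
Some generator of $\prQ_m$ is sent by $U\mapsto U\circ\sigma$ into $G^n_n$. Its
image contains a generator of $\prQ_n$, so it equals $G^n_n$. Points are sent
to points, so this generator is some $G^m_i$. As in Lemma~\ref{lem:mono}, the
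map preserves the order among the points $X^m_e$, and sends the ends of each
generator to the ends of its image. If $i<m$, the image of $G^m_{i+1}$ has the
lower end $X^n_{s_{n+1}}$ and so contains no generator. Hence $i=m$.

The images of $G^m_0,\dots,G^m_{m-1}$ have upper ends at most $X^n_{s_n}$. So
each contains one of $G^n_0,\dots,G^n_{n-1}$, with strictly increasing indices.
Thus $m\le n$. On the other hand, each $X^m_{d_j}$ is sent to some
$X^n_{d_{g(j)}}$, and preservation of the order gives $|g(j+1)-g(j)|\le1$. It
also gives $d_{g(0)}\le s_{n+1}$ and $d_{g(2m+1)}\ge s_n$ in $\Pi_n$. So
$g(0)=0$ and $g(2m+1)=2n+1$, whence $m\ge n$. This proves the claim.

For a set $N$ of positive integers, put $\prP\approx_N\prP'$ if the programs
are RE-equivalent and, for all $m\in N$ and all substitutions $\sigma$ into
expressions over $\Pi_m$,
\[
 \prQ_m\models_R\prP\sigma\quad\text{if and only if}\quad
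 \prQ_m\models_R\prP'\sigma .
\]
This is an equivalence relation between RMR-equivalence and RE-equivalence. It
is closed under union, and it is closed under substitution because
substitutions compose and send points to points. If $n\notin N$, the claim
gives $\prQ_n\approx_N\prQ_n\cup\{r_n\}$. If $n\in N$, the identity
substitution separates these programs. So different sets $N$ give different
relations. \qed

\end{document}
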